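# An Elementary Duality Proof for Conditional Decisions under Optimal Transport Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Zhang, Wang, Blanchet, Delage and Ye expressed the worst-case conditional expected loss over an optimal transport ball as the value of a finite-dimensional convex program. We give a one-page proof of their theorem that invokes no duality theorem, no minimax theorem and no compactness argument. We clear the denominator of the conditional expectation, obtain one multiplier by mixing two transport plans, and obtain the other by sorting $N$ numbers. The argument applies to every real-valued Borel loss and produces an optimal dual solution. It also covers conditioning on a single point, which previously needed a separate proof.

## 1. Introduction

This note concerns decisions that use side information and must withstand errors in the data distribution. Let $X$ be a covariate, $Y$ a vector of returns, and $\ell(Y,\alpha,\beta)$ the loss of a portfolio $\alpha$ with an auxiliary risk variable $\beta$. Nguyen et al. [10] introduced the problem

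$$
\min_{\alpha,\beta}\ \sup_{\mathbb Q\in\mathbb B_\rho,\ \mathbb Q(X\in\mathcal N)\ge\varepsilon}\ \mathbb E_{\mathbb Q}[\ell(Y,\alpha,\beta)\mid X\in\mathcal N],\tag{1}
$$

where $\mathbb B_\rho$ is an optimal transport ball around the empirical distribution and $\mathcal N$ is a neighborhood of the observed covariate. Their main result, [10, Theorem 4.4], replaces the supremum by a finite-dimensional minimization. A companion result, [10, Theorem 3.2], does the same when $\mathcal N$ is a point. Their conic reformulations of (1) rest on these two theorems.

The supremum presents two difficulties. First, its objective is a ratio of linear functions of $\mathbb Q$. Second, the adversary may gain by moving mass out of $\mathcal N$, and a cheapest such move need not exist.

We handle both by working with inequalities. If $v$ is the worst-case value, every feasible $\mathbb Q$ satisfies the linear inequality $\mathbb E_{\mathbb Q}[(\ell-v)\mathbf 1_{\mathcal N}(X)]\le0$. Putting a price on transport extends this inequality to plans that exceed the budget. After that, it no longer matters whether a cheapest move exists.

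### 1.1. Main Contributions

1. We prove [10, Theorem 4.4] from first principles (Theorem 3.1). The only auxiliary statement is a lemma on two affine functions, proved in a few lines.
2. The proof gives slightly more. The loss and the costs need only be measurable, a finite dual value is attained, and the dual reduces to two scalar variables (Corollary 3.2).
3. We obtain [10, Theorem 3.2] from the general result by a substitution (Theorem 4.1).

One point of the statement needs care. The constants $d_i$ in the dual are defined in [10] as distances to the boundary of $\mathcal N$, and are then used as the costs of entering or leaving $\mathcal N$. We define them as the latter. The two definitions agree for the usual costs, including all powers of norms. Where they differ, only the latter gives a valid theorem (Proposition 3.3).

### 1.2. Related Literature

The proof of Theorem 4.4 in [10] first restricts the form of the transport plans. It then applies a Charnes–Cooper transformation, the strong duality theorem of Blanchet and Murthy [1], Sion's minimax theorem twice, and linear programming duality. Theorem 3.2 is proved there separately, using a three-case perturbation argument, duality for moment problems and a further minimax exchange. Esteban-Pérez and Morales [5] obtained a dual of the same form as Theorem 3.2 for a model based on trimmings.

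Two later papers revisit (1). Xie and Li [12, Theorem 1] rewrite it as a worst case over a union of transport balls, under a continuity assumption on the objective. That worst case must then still be dualized. Li and Wu [9, Section 3] extend the union representation to several data sources. They dualize it through fixed-center transport duality and a minimax theorem, assuming semicontinuity, a Lipschitz-type bound and coercivity. These papers cover risk measures and multi-source models that we do not treat. Like [10], they rescale by the probability of $\mathcal N$ and arrive at a family of transport problems with varying centers and radii. The present proof never forms this family.

The devices we use are classical. Clearing the denominator at the optimal value is Dinkelbach's method [4], known in robust Bayesian analysis through Lavine [8]. Cozman [2] compares it with the Charnes–Cooper transformation for posterior bounds, and Ji and Lejeune [6] solve robust ratio problems by bisection on the value. Zhang, Yang and Gao [13] showed that one-dimensional convexity suffices for *unconditional* transport duality, and our treatment of the budget follows their idea. Lemma A.1 is the Lagrange multiplier rule for one constraint [7], proved like the extension step of the Hahn–Banach theorem. The sorting step is Dantzig's solution of the continuous knapsack problem [3], and its threshold is the quantile familiar from Rockafellar and Uryasev [11]. Our contribution is to combine these devices into a direct proof.

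**Notations.** We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$. The set of Borel probability measures on $\mathcal S$ is $\mathcal M(\mathcal S)$, the point mass at $s$ is $\delta_s$, and the indicator of $\mathcal S$ is $\mathbf 1_{\mathcal S}$. We set $\inf\emptyset=+\infty$. Theorem numbers for [10] refer to its arXiv version.

The proofs are in Appendix A.

## 2. Problem Setup

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ be Borel sets. The samples $(\hat x_i,\hat y_i)\in\mathcal X\times\mathcal Y$, $i\in[N]$, have empirical distribution $\hat{\mathbb P}=N^{-1}\sum_i\delta_{(\hat x_i,\hat y_i)}$.

**Definition 2.1** (Optimal transport cost). Given ground costs $\mathbb D_{\mathcal X}$ and $\mathbb D_{\mathcal Y}$, let $\mathbb W(\mathbb Q,\hat{\mathbb P})$ be the infimum of $\mathbb E[\mathbb D_{\mathcal X}(X,X')+\mathbb D_{\mathcal Y}(Y,Y')]$ over all couplings of $(X,Y)\sim\mathbb Q$ and $(X',Y')\sim\hat{\mathbb P}$.

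For $\rho\ge0$, $x_0\in\mathcal X$ and $\gamma\ge0$, the ambiguity set and the conditioning set are

$$
\mathbb B_\rho=\{\mathbb Q\in\mathcal M(\mathcal X\times\mathcal Y):\mathbb W(\mathbb Q,\hat{\mathbb P})\le\rho\},\qquad
\mathcal N=\{x\in\mathcal X:\mathbb D_{\mathcal X}(x,x_0)\le\gamma\}.
$$

The decision $(\alpha,\beta)$ is fixed, so we write $\ell(y)=\ell(y,\alpha,\beta)$. The following conditions are in force throughout. They hold in the setting of [10].

**Assumption 2.2** (Regularity conditions).

1. The ground costs are finite, nonnegative, Borel measurable and zero on the diagonal.
2. The loss $\ell:\mathcal Y\to\mathbb R$ is Borel measurable.
3. The set $\mathcal X\setminus\mathcal N$ is nonempty.

Let $\mathcal I_1=\{i:\hat x_i\in\mathcal N\}$ and $\mathcal I_2=[N]\setminus\mathcal I_1$. The costs of placing sample $i$ inside and outside $\mathcal N$ are

$$
a_i=\inf_{x\in\mathcal N}\mathbb D_{\mathcal X}(x,\hat x_i),\qquad
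b_i=\inf_{x\in\mathcal X\setminus\mathcal N}\mathbb D_{\mathcal X}(x,\hat x_i).
$$

We call $d_i=a_i+b_i$ the *crossing cost*. Since staying in place is free,

$$
(a_i,b_i)=(0,d_i)\quad\text{for }i\in\mathcal I_1,\qquad (a_i,b_i)=(d_i,0)\quad\text{for }i\in\mathcal I_2.\tag{2}
$$

### 2.1. Feasibility condition

For $\varepsilon\in(0,1]$, put

$$
\rho_{\min}=\inf\{\mathbb W(\mathbb Q,\hat{\mathbb P}):\mathbb Q(X\in\mathcal N)\ge\varepsilon\}.
$$

As in [10], we take $\rho>\rho_{\min}$. The quantity to be computed is

$$
v=\sup\big\{\mathbb E_{\mathbb Q}[\ell(Y)\mid X\in\mathcal N]:\ \mathbb Q\in\mathbb B_\rho,\ \mathbb Q(X\in\mathcal N)\ge\varepsilon\big\}.\tag{3}
$$

The supremum runs over those $\mathbb Q$ for which the expectation exists in $[-\infty,+\infty]$. The proof shows that this excludes no feasible $\mathbb Q$ when $v<+\infty$.

### 2.2. Discussion and roadmap

Section 3 treats an arbitrary radius $\gamma$. The singular case $\gamma=0$ comes afterwards, in Section 4, because it is now a consequence. In both sections the loss enters only through the functions

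$$
S_i(\lambda)=\sup_{y\in\mathcal Y}\{\ell(y)-\lambda\,\mathbb D_{\mathcal Y}(y,\hat y_i)\}\in(-\infty,+\infty],\qquad\lambda\ge0.
$$

## 3. Reformulation for a General Conditioning Set

Following [10], let $\mathcal V$ be the set of all

$$
(\lambda,s,\nu^+,\nu^-,\phi,\varphi,\psi)\in\mathbb R_+^N\times\mathbb R^N\times\mathbb R_+\times\mathbb R_+\times\mathbb R\times\mathbb R_+\times\mathbb R_+^N
$$

that satisfy

$$
\begin{aligned}
&\phi-d_i\varphi+\psi_i-s_i\ge0&&\forall i\in\mathcal I_1,\\
&\phi+d_i\varphi+\psi_i-s_i\ge0&&\forall i\in\mathcal I_2,\\
&\nu^+-\nu^-+\Big(\sum_{i\in\mathcal I_1}d_i-N\rho\Big)\varphi-\sum_{i\in[N]}\psi_i\ge0,\\
&\varphi-\lambda_i\ge0&&\forall i\in[N].
\end{aligned}
$$

**Theorem 3.1** (Worst-case conditional expected loss). Let $\gamma\ge0$, $\varepsilon\in(0,1]$ and $\rho>\rho_{\min}$. Then

$$
v=\left\{\begin{array}{cl}
\inf&\phi+(N\varepsilon)^{-1}\nu^+-N^{-1}\nu^-\\
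\text{s.t.}&(\lambda,s,\nu^+,\nu^-,\phi,\varphi,\psi)\in\mathcal V\\
&s_i\ge S_i(\lambda_i)\quad\forall i\in[N].
\end{array}\right.\tag{4}
$$

If $v<+\infty$, the infimum is attained at a point with $\nu^-=0$ and $\lambda_1=\dots=\lambda_N=\varphi$.

The optimal point built in the proof has a direct meaning. The variable $\varphi$ is the price of transport. At this price, the adversary gains $w_i=S_i(\varphi)-(a_i-b_i)\varphi$ by placing sample $i$ inside $\mathcal N$ rather than outside. It admits every sample whose gain is at least $v$. If these carry less than mass $\varepsilon$, it lowers the threshold until the mass requirement is met. The resulting threshold is $\phi$.

The price and the threshold determine all the other variables.

**Corollary 3.2** (Two-variable form). Under the conditions of Theorem 3.1,

$$
v=\inf_{\phi\in\mathbb R,\ \varphi\ge0}\ \phi+\frac1\varepsilon\Big(\rho\varphi+\frac1N\sum_{i\in[N]}\max\{S_i(\varphi)-a_i\varphi-\phi,\ -b_i\varphi\}\Big)^+.\tag{5}
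$$

We now compare $d_i$ with the boundary distance $d_i^\partial=\inf_{x\in\partial\mathcal N}\mathbb D_{\mathcal X}(x,\hat x_i)$, where the boundary is taken in $\mathbb R^n$. In [10], the equality $d_i^\partial=d_i$ is asserted for $i\in\mathcal I_2$ in Section 4.1, and it is used for all $i$ in the proof of Theorem 4.4. That paper also assumes the *vicinity condition*

$$
\inf_{x\in\mathcal X\setminus\mathcal N}\mathbb D_{\mathcal X}(x,z)=0\qquad\forall z\in\partial\mathcal N.\tag{6}
$$

**Proposition 3.3** (Crossing cost and boundary distance).

1. Suppose that (6) holds and that $\mathbb D_{\mathcal X}(x,x')=h(\|x-x'\|)$ for some norm, where $h$ is continuous, nondecreasing and zero only at $0$. Then $d_i^\partial=d_i$ for all $i$.
2. Fix any $\mathcal X$, $\mathbb D_{\mathcal X}$, $\mathcal N$ and $\hat x_1$, and any number $d\ge0$ with $d\ne d_1$. There is an instance with $N=1$ and $\rho>\rho_{\min}$ in which (4) fails when $d_1$ is replaced by $d$.

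The regularity conditions of [10] do not by themselves force $d_i^\partial=d_i$. For example, take $\mathcal X=\mathbb R$, $h(t)=\min\{t,\,2+|t-5|\}$, $x_0=0$, $\gamma=1$ and $\hat x_1=5$. Then $\mathcal N=[-1,1]$, $d_1=2$ and $d_1^\partial=3$. By the second assertion, the equality is therefore a tacit hypothesis of [10, Theorem 4.4] that cannot be removed. Under it, (4) is exactly the formula stated there. Without it, (4) still gives the correct value.

## 4. Reformulation for a Singular Fiber Set

When $\mathcal N=\{x_0\}$, condition (6) says that leaving $\mathcal N$ costs arbitrarily little. Formula (5) then becomes [10, Theorem 3.2].

**Theorem 4.1** (Conditioning on a point). Suppose that $\mathcal N=\{x_0\}$, that (6) holds, and that $\varepsilon\in(0,1]$ and $\rho>\rho_{\min}$. Then

$$
v=\inf_{\lambda_1\ge0,\ \lambda_2\in\mathbb R}\ \rho\lambda_1+\varepsilon\lambda_2+\frac1N\sum_{i\in[N]}\Big(\sup_{y\in\mathcal Y}\big\{\varepsilon^{-1}\ell(y)-[\mathbb D_{\mathcal X}(x_0,\hat x_i)+\mathbb D_{\mathcal Y}(y,\hat y_i)]\lambda_1-\lambda_2\big\}\Big)^+.
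$$

## Appendix A. Proofs of Main Results

### A.1. Proofs of Section 3

We need one elementary fact.

**Lemma A.1** (One multiplier). Let $f$ and $g$ be real-valued affine functions on a convex set $K$. Suppose that $f\le0$ wherever $g\le0$, and that $g<0$ somewhere. Then $f\le\varphi g$ on $K$ for some $\varphi\in\mathbb R_+$.

*Proof of Lemma A.1.* Put $\varphi=\inf\{f(u)/g(u):g(u)<0\}\in[0,\infty)$. The claim is immediate wherever $g\le0$. If $g(z)>0>g(u)$, then $g$ vanishes at the convex combination $\frac{g(z)u-g(u)z}{g(z)-g(u)}$. Hence $g(z)f(u)-g(u)f(z)\le0$, that is, $f(z)/g(z)\le f(u)/g(u)$. Taking the infimum over $u$ gives $f(z)\le\varphi g(z)$. ∎

*Proof of Theorem 3.1.* By (2), the first three lines in the definition of $\mathcal V$ read

$$
s_i\le\phi+(a_i-b_i)\varphi+\psi_i\qquad\forall i\in[N],\tag{7}
$$

$$
\sum_i\psi_i+\Big(N\rho-\sum_ib_i\Big)\varphi\le\nu^+-\nu^-.\tag{8}
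$$

Write $c_i(x,y)=\mathbb D_{\mathcal X}(x,\hat x_i)+\mathbb D_{\mathcal Y}(y,\hat y_i)$. A *plan* is a tuple $\pi=(\pi_1,\dots,\pi_N)$ of probability measures on $\mathcal X\times\mathcal Y$. It induces the distribution $\mathbb Q_\pi=N^{-1}\sum_i\pi_i$, and its cost, mass and loss are

$$
C(\pi)=\frac1N\sum_i\mathbb E_{\pi_i}[c_i],\qquad M(\pi)=\mathbb Q_\pi(X\in\mathcal N),\qquad L(\pi)=\mathbb E_{\mathbb Q_\pi}[\ell(Y)\mathbf 1_{\mathcal N}(X)].
$$

The couplings with second marginal $\hat{\mathbb P}$ are exactly the measures $N^{-1}\sum_i\pi_i\otimes\delta_{(\hat x_i,\hat y_i)}$. Therefore $\mathbb W(\mathbb Q,\hat{\mathbb P})=\inf\{C(\pi):\mathbb Q_\pi=\mathbb Q\}$.

**Step 1: every feasible point of (4) bounds $v$.** Such a point satisfies, for all $i$, $x$ and $y$,

$$
(\ell(y)-\phi)\mathbf 1_{\mathcal N}(x)\le\psi_i+\varphi\,(c_i(x,y)-b_i).\tag{9}
$$

For $x\notin\mathcal N$, this holds because $c_i(x,y)\ge b_i$. For $x\in\mathcal N$, combine $\ell(y)\le s_i+\varphi\,\mathbb D_{\mathcal Y}(y,\hat y_i)$ with (7) and $a_i\le\mathbb D_{\mathcal X}(x,\hat x_i)$.

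Let $\mathbb Q$ satisfy the constraints of (3), and let $\pi$ be a plan of finite cost with $\mathbb Q_\pi=\mathbb Q$. Integrate (9) against $\pi_i$, average over $i$, and take the infimum over such plans. Together with (8), this gives

$$
\mathbb E_{\mathbb Q}[(\ell(Y)-\phi)\mathbf 1_{\mathcal N}(X)]\le\frac{\nu^+-\nu^-}{N}.
$$

Dividing by $\mathbb Q(X\in\mathcal N)\in[\varepsilon,1]$ shows that $v\le\phi+(N\varepsilon)^{-1}\nu^+-N^{-1}\nu^-$. This proves the theorem if $v=+\infty$, so assume from now on that $v<+\infty$.

**Step 2: the price $\varphi$.** Let $K$ be the convex set of plans with $M\ge\varepsilon$ and with $C$ and $L$ finite. The functions $C$, $M$ and $L$ are affine on $K$.

Since $\rho>\rho_{\min}$, some plan has $M\ge\varepsilon$ and $C<\rho$. Replacing $Y$ by the constant $\hat y_i$ under each $\pi_i$ preserves $M$, does not increase $C$, and makes $L$ finite. Thus $C<\rho$ somewhere on $K$, and in particular $v>-\infty$.

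By the definition of $v$, we have $L-vM\le0$ at every point of $K$ where $C\le\rho$. Lemma A.1 provides $\varphi\ge0$ such that

$$
L-vM\le\varphi\,(C-\rho)\quad\text{on }K.
$$

Apply this to the plan $\pi_i=p_i\delta_{(x_i,y_i)}+(1-p_i)\delta_{(x_i',\hat y_i)}$, where $x_i\in\mathcal N$, $x_i'\in\mathcal X\setminus\mathcal N$, $y_i\in\mathcal Y$, and

$$
p\in P=\Big\{p\in[0,1]^N:\sum_ip_i\ge N\varepsilon\Big\}.
$$

We obtain

$$
\sum_ip_i\big(\ell(y_i)-\varphi\,c_i(x_i,y_i)-v\big)-\varphi\sum_i(1-p_i)\,\mathbb D_{\mathcal X}(x_i',\hat x_i)+N\rho\varphi\le0.
$$

The choice $p=(1,\dots,1)$ shows that every $S_i(\varphi)$ is finite. Now take the supremum over the points $x_i$, $x_i'$ and $y_i$, which vary independently. With $w_i=S_i(\varphi)-(a_i-b_i)\varphi$, the result is

$$
\sum_ip_i(w_i-v)+\Big(N\rho-\sum_ib_i\Big)\varphi\le0\qquad\forall p\in P.\tag{10}
$$

**Step 3: the threshold $\phi$.** Relabel the samples so that $w_1\ge\dots\ge w_N$, and let $k=\lceil N\varepsilon\rceil$. Define

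$$
\begin{gathered}
\phi=\min\{v,w_k\},\qquad\psi_i=(w_i-\phi)^+,\qquad\nu^+=N\varepsilon(v-\phi),\\
\nu^-=0,\qquad\lambda_i=\varphi,\qquad s_i=S_i(\varphi).
\end{gathered}
$$

This point has objective value $v$, and it satisfies every constraint of (4) other than (8) by construction. To verify (8), choose $p\in P$ as follows.

- If $\phi=v$, let $p_i=1$ when $w_i\ge v$ and $p_i=0$ otherwise. At least $k$ entries equal one.
- If $\phi=w_k<v$, let $p_i=1$ for $i<k$, $p_k=N\varepsilon-k+1$, and $p_i=0$ for $i>k$. The entries sum to $N\varepsilon$.

In both cases $\psi_i=p_i(w_i-\phi)$ and $\nu^+=(v-\phi)\sum_ip_i$. Hence $\sum_i\psi_i-\nu^+=\sum_ip_i(w_i-v)$, and (10) for this $p$ is exactly (8). ∎

*Proof of Corollary 3.2.* By Theorem 3.1, imposing $\nu^-=0$ and $\lambda_i=\varphi$ does not change the value of (4). Fix $(\phi,\varphi)$. If some $S_i(\varphi)$ is infinite, there is no feasible choice of the other variables, and the objective of (5) is $+\infty$. Otherwise, the smallest feasible choices are, in turn,

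$$
s_i=S_i(\varphi),\qquad\psi_i=\big(s_i-(a_i-b_i)\varphi-\phi\big)^+,\qquad\nu^+=\Big(N\rho\varphi+\sum_i(\psi_i-b_i\varphi)\Big)^+.
$$

Substituting them into the objective of (4) gives (5). ∎

*Proof of Proposition 3.3.* For the first assertion, let $x\in\mathcal X$ be such that exactly one of $x$ and $\hat x_i$ lies in $\mathcal N$. The segment joining them contains a point $z\in\partial\mathcal N$, and $h(\|z-\hat x_i\|)\le h(\|x-\hat x_i\|)$. Thus $d_i^\partial\le d_i$.

Conversely, each $z\in\partial\mathcal N$ is a limit of points of $\mathcal N$. By (6), it is also a limit of points of $\mathcal X\setminus\mathcal N$, because $h(t)\to0$ forces $t\to0$. Continuity gives $d_i\le h(\|z-\hat x_i\|)$, so $d_i\le d_i^\partial$.

For the second assertion, take $\mathcal Y=\mathbb R$, $\mathbb D_{\mathcal Y}(y,y')=|y-y'|$, $\hat y_1=0$, $\ell(y)=-y$, $\varepsilon=1/2$ and $\rho>\max\{d,d_1\}$. Then $\rho_{\min}\le d_1<\rho$. Consider (4) with $d$ in place of $d_1$, and let $(a,b)$ be the corresponding pair in (2). The constraint $s_1\ge S_1(\lambda_1)$ means that $s_1\ge0$ and $\lambda_1\ge1$, so $\varphi\ge1$. By (7) and (8),

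$$
\phi+2\nu^+-\nu^-\ \ge\ \phi+2(\nu^+-\nu^-)\ \ge\ s_1+\psi_1+(2\rho-d)\varphi\ \ge\ 2\rho-d.
$$

Equality holds at $\lambda_1=\varphi=1$, $s_1=\psi_1=\nu^-=0$, $\phi=b-a$ and $\nu^+=\rho-b$. The program therefore has value $2\rho-d$. The same computation with $d_1$, together with Theorem 3.1, gives $v=2\rho-d_1\ne2\rho-d$. ∎

### A.2. Proofs of Section 4

*Proof of Theorem 4.1.* Here $a_i=\mathbb D_{\mathcal X}(x_0,\hat x_i)$. Moreover $b_i=0$, trivially when $\hat x_i\ne x_0$ and by (6) when $\hat x_i=x_0$. The expression inside the outer positive part of (5) is then nonnegative, so

$$
v=\inf_{\phi\in\mathbb R,\ \varphi\ge0}\ \phi+\frac{\rho\varphi}{\varepsilon}+\frac1{N\varepsilon}\sum_i\big(S_i(\varphi)-a_i\varphi-\phi\big)^+.
$$

Setting $\varphi=\varepsilon\lambda_1$ and $\phi=\varepsilon\lambda_2$ gives the claim. ∎
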